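\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,paralist}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{A Simple Consistency Proof for Composite Likelihood Learning of Error Propagation in Artificial Intelligence Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Errors in a multi-stage artificial intelligence (AI) system can pass from one stage to the next. \citet{pan2026} estimate this effect with a composite likelihood built from $K$ sub-windows of length $d$. Their main theorem says that the estimator tends to a pseudo-true parameter as $K\to\infty$, and that this parameter tends to the true one as $d\to\infty$. Their argument uses eight lemmas, two of them quoted. This paper derives both limits from two short lemmas, which are proved in full. The main observation is that the expected score per unit time is a single expectation, continuous in the parameter and in $d$ up to and including $d=\infty$. The original envelope assumption is not needed. The extra condition for the second limit is not needed either when the true parameter is an interior point. At a boundary point the second limit holds if that condition is imposed per unit time, and an example shows that it can fail otherwise.
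\end{abstract}

\section{Introduction}

The AI system of an autonomous vehicle works in stages, such as sensing, detection and localization. An error at one stage can trigger errors at the next, which is called error propagation (EP). Building on \citet{pan2024}, \citet{pan2026} model EP by a multivariate point process. They fit it with a composite likelihood expectation--maximization (CLEM) algorithm, which cuts the record into $K$ sub-windows of length $d$ and ignores EP between them. Their main theorem is that the resulting estimator is consistent. A proof has to meet two challenges.
\begin{enumerate}[(1)]
\item \textit{Sampling challenge: dependent sub-windows.} For fixed $d$, the average score must approach its mean uniformly in the parameter, although EP links the sub-windows.
\item \textit{Bias challenge: discarded history.} Each sub-window forgets the earlier errors, so the mean score vanishes at a pseudo-true parameter $\theta_d$. This must approach the true parameter $\theta_0$ as $d$ grows.
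\end{enumerate}

For the sampling challenge, \citet{pan2026} quote a criterion of \citet{crowder1986} and a lemma of \citet{guan2006}. They check the hypotheses in five further lemmas, using bounds on second derivatives. Another route is to quote the ergodicity of the process together with a uniform law of large numbers, as in \citet{hansen1982}. Likelihoods built from blocks were studied for hidden Markov models by \citet{ryden1994}. The closest earlier algorithm is the sub-window CLEM of \citet{zhang2018} for a different point process, for which they prove the ascent property. As we recall it, the journal version of that work also has a two-step consistency statement of the present form.

For the bias challenge, \citet{pan2026} use the mean value theorem, with a derivative bound that has to be uniform in $d$. Section~\ref{sec:scaling} shows that this step is incomplete as printed, as is their treatment of the first challenge. Consistency for the full likelihood is classical \citep{ogata1978}, and \citet{guo2018} treat multivariate Hawkes processes. Those results concern maximizers of the full likelihood, whereas $\theta_d$ is a zero of an expected block score.

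This paper gives a shorter and self-contained proof. Its contributions are the following.
\begin{itemize}
\item \textbf{One formula for the expected score.} A uniformly chosen time in a sub-window sees a history of length $Vd$, where $V$ is uniform on $(0,1)$. This makes the expected score per unit time continuous up to $d=\infty$, and a limit of its zeros is then a zero.
\item \textbf{Fewer tools and fewer assumptions.} The proof uses no second derivatives, no equicontinuity argument, and no quoted ergodic or consistency theorem. The envelope assumption is dropped.
\item \textbf{The scope of the second limit.} It holds as printed for an interior $\theta_0$, and for every $\theta_0$ when its condition is read per unit time. In the remaining case there is a counterexample.
\end{itemize}

Several ingredients are classical. The formula is an analogue of writing block entropy as a Ces\`aro mean of conditional entropies \citep[Section~4.2]{cover2006}. Lemma~\ref{lem:average} is the usual dense-subspace proof of the mean ergodic theorem, applied in a space of functions in the manner of \citet{mourier1953}. The interior case uses the information inequality as in \citet{wald1949} and \citet{ogata1978}. The ascent inequality, included for completeness, is the argument of \citet{dempster1977}. Table~\ref{tab:compare} compares the two consistency proofs.

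\begin{table}[ht]
\centering\small
\caption{Challenges and Arguments: Existing vs.\ Present Proof}
\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|p{6.4cm}|p{5.6cm}}
\hline\hline
\textbf{Challenge} & \textbf{\citet{pan2026}, Appendix B.2} & \textbf{This paper}\\ \hline
Sampling & Lemmas 3--9, with two quoted results and second-derivative envelopes & One approximation in $L^1$ (Lemma~\ref{lem:average})\\ \hline
Bias & Lemma 10, with a derivative bound taken to be uniform in $d$ & Dominated convergence in one formula (Lemma~\ref{lem:formula})\\ \hline\hline
\end{tabular}
\end{table}

Section~\ref{sec:method} sets out the model and the theorems, Section~\ref{sec:case} examines their hypotheses, and Section~\ref{sec:conclusion} concludes. The whole proof of the main theorem is in Appendix~\ref{app:consistency}.

\section{Methodology}
\label{sec:method}

\subsection{Model Formulation}

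The system has finitely many modules, arranged in stages. Write $l\prec m$ if module $l$ lies in the stage just before that of module $m$, and let $N_m$ count the errors of $m$. The parameter $\theta\in\mathbb{R}^P$ lists the primary error rates $\mu_m>0$, the EP strengths $\alpha_{ml}\ge0$ and the decay rates $\beta_{ml}>0$. The parameter space $\Theta$ is any compact set of such vectors that contains the true value $\theta_0$. For $a\in[0,\infty]$, define the intensity with memory $a$ by
\begin{equation}
\label{eq:intensity}
\lambda_m^a(t;\theta)=\mu_m+\sum_{l\prec m}\int_{[t-a,\,t)}\alpha_{ml}\,e^{-\beta_{ml}(t-s)}\,N_l(ds).
\end{equation}
The true intensity is $\lambda_m^*(t)=\lambda_m^\infty(t;\theta_0)$.

The system is realized by thinning \citep{lewis1979,bremaud1996}. Take independent unit-rate Poisson processes $\Pi_m$ on $\mathbb{R}\times[0,\infty)$. Stage by stage, let $N_m$ consist of the times $t$ of the points $(t,z)\in\Pi_m$ with $z\le\lambda_m^*(t)$. The result is stationary. Given the earlier stages, the modules of a stage are independent Poisson processes with intensities $\lambda_m^*$. \citet{pan2026} do not specify an initial condition, and Section~\ref{sec:empty} covers a system started without history.

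\subsection{Model Estimation}

Let $T=Kd$, and let $\mathbf{t}^k$ denote the errors in $[(k-1)d,kd)$. At time $t$ the first sub-window remembers a history of length $t$, so its log-likelihood is
\begin{equation}
\label{eq:block}
\log f(\mathbf{t}^1\mid\theta)=\sum_m\Big\{\int_{[0,d)}\log\lambda_m^t(t;\theta)\,N_m(dt)-\int_0^d\lambda_m^t(t;\theta)\,dt\Big\}.
\end{equation}
The other sub-windows are shifted to $[0,d)$ and treated in the same way. The composite log-likelihood and its score are
\[
\ell_{CL}(\theta)=\sum_{k=1}^K\log f(\mathbf{t}^k\mid\theta),\qquad
U_{K,d}=\sum_{k=1}^K u_k,\qquad u_k(\theta)=\nabla\log f(\mathbf{t}^k\mid\theta).
\]
Following \citet{pan2026}, the CLEM estimator $\hat\theta_{K,d}$ is a zero of $U_{K,d}$ in $\Theta$.

To describe the algorithm, index by $c$ the possible causes of errors. A cause acts on one module $m$ in one sub-window. It is either $m$ itself, with rate $\gamma_c(t;\theta)=\mu_m$, or an error of some $l\prec m$ at a time $s$ in that sub-window, with rate $\gamma_c(t;\theta)=\alpha_{ml}e^{-\beta_{ml}(t-s)}$ for the rest of the sub-window. Let $\mathcal{C}_i$ be the set of possible causes of the $i$th error, which occurs at $t_i$. Then
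\[
\ell_{CL}(\theta)=\sum_i\log\sum_{c\in\mathcal{C}_i}\gamma_c(t_i;\theta)-\sum_c\int\gamma_c(t;\theta)\,dt .
\]
At the current value $\theta$, the E-step forms probabilities $p_{ic}\propto\gamma_c(t_i;\theta)$ on each $\mathcal{C}_i$ and sets
\[
\Q(\theta'\mid\theta)=\sum_{i,c:\,p_{ic}>0}p_{ic}\log\gamma_c(t_i;\theta')-\sum_c\int\gamma_c(t;\theta')\,dt .
\]
The M-step returns a maximizer $\theta^+$ of $\Q(\cdot\mid\theta)$. The maximum is taken over the whole parameter range, as in Eq.~(A.3) of \citet{pan2026}, or over any product of intervals containing $\theta$.

\subsection{Statistical Properties}

\begin{theorem}[Ascent property]
\label{thm:ascent}
Each iteration satisfies $\ell_{CL}(\theta^+)\ge\ell_{CL}(\theta)$. Equality holds exactly when $\Q(\theta^+\mid\theta)=\Q(\theta\mid\theta)$.
\end{theorem}

The consistency theorem of \citet{pan2026} involves three conditions.
\begin{enumerate}
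\item[(i)] $\E[U_{K,d}(\theta)]$ has exactly one zero $\theta_d$ in $\Theta$.
\item[(ii)] The norms of $\nabla f/f$ and $\nabla^2f/f$ are bounded by a square-integrable function of the number of errors in the sub-window.
\item[(iii)] $\E[U_{K,d}(\theta)]\to0$ as $d\to\infty$ only when $\theta=\theta_0$.
\end{enumerate}
It asserts that (i) and (ii) give $\hat\theta_{K,d}\to\theta_d$ in probability, and that adding (iii) gives $\theta_d\to\theta_0$. By stationarity, the expected score per unit time,
\[
g_d(\theta)=\E[U_{K,d}(\theta)]/T=\E[u_1(\theta)]/d,
\]
does not depend on $K$. Dividing the score by $T$ changes neither the estimator nor (i). It turns (iii) into the following condition, which implies (iii).
\begin{enumerate}
\item[(iii$'$)] $g_d(\theta)\to0$ as $d\to\infty$ only when $\theta=\theta_0$.
\end{enumerate}

\begin{theorem}[Statistical consistency]
\label{thm:main}
Let $\Theta$ be compact.
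\begin{enumerate}
\item[(a)] Fix $d$ and assume (i). Then $\hat\theta_{K,d}\to\theta_d$ in probability as $K\to\infty$, whichever zero of $U_{K,d}$ is chosen.
\item[(b)] If (i) holds for all large $d$ and (iii$\,'$) holds, then $\theta_d\to\theta_0$ as $d\to\infty$.
\item[(c)] If (i) holds for all large $d$ and $\theta_0$ is interior to $\Theta$, then $\theta_d\to\theta_0$ as $d\to\infty$, with no further condition.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:proofs}.

\section{Case Study}
\label{sec:case}

The analytic cases below relate Theorem~\ref{thm:main} to the printed statement. None of them is used in its proof. The two propositions are proved in Appendix~\ref{app:additional}.

\subsection{Scaling of the Score}
\label{sec:scaling}

Take a first-stage module $m$ with true rate $1$. The $\mu_m$-coordinate of $U_{K,d}$ is $N_m[0,T)/\mu_m-T$, with mean $T(1/\mu_m-1)$ and variance $T/\mu_m^2$. Hence $U_{K,d}-\E U_{K,d}$ does not tend to zero, as condition (A3) of \citet{pan2026} requires. Nor is the derivative of $\E U_{K,d}$ bounded uniformly in $d$, as their Lemma~10 requires. The score must be divided by $T$, and a law of large numbers must then be proved.

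Even a uniform derivative bound does not give the second limit. For $d\ge1$, the function $(x-\sin d)(x^2+1/d)$ on $[-1,1]$ obeys such a bound, and it tends to $0$ only at $x=0$. Yet its unique zero $\sin d$ does not converge. What is missing is that the expected score has a limit, and Lemma~\ref{lem:formula} supplies this.

\subsection{The Unscaled Condition}

\begin{proposition}
\label{prop:unscaled}
(1) If $\theta$ has some $\alpha_{ml}>0$, then $\E[U_{K,d}(\theta)]$ does not tend to $0$ as $d\to\infty$, even when $\theta=\theta_0$.
(2) There are a three-stage system and a compact $\Theta$ such that (i) holds for all large $d$, (ii) and (iii) hold, and $\theta_d\not\to\theta_0$.
\end{proposition}

Thus (iii), read literally, says nothing about parameters with EP. Theorem~\ref{thm:main}(c) proves the literal statement for interior $\theta_0$, and part (2) shows that it cannot be extended to all boundary points. One might instead read (iii) as also requiring convergence to $0$ at $\theta_0$. Then part (1) forces the system to have no EP. The block likelihood is exact at $\theta_0$, and (i) gives $\theta_d=\theta_0$ at once.

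\subsection{A System Started Without History}
\label{sec:empty}

Let $N^\circ$ be the system obtained by thinning only the points of the $\Pi_m$ with $t\ge0$.

\begin{proposition}
\label{prop:empty}
(1) Theorem~\ref{thm:main}(a) remains true for the estimator computed from $N^\circ$, with $\theta_d$ the unique zero of $g_d$.
(2) If (i) is imposed on $N^\circ$ itself, with one $\theta_d$ for all $K$, then $N^\circ=N$ on $[0,\infty)$.
\end{proposition}

Under either reading of (i), working with the stationary system loses nothing.

\section{Conclusion}
\label{sec:conclusion}

Consistency of the CLEM estimator rests on two facts. The sub-window scores are shifts of one integrable function of independent noise, and their mean per unit time is continuous up to $d=\infty$. These facts give both limits without the envelope assumption. The argument is qualitative. Rates in $K$ and $d$, which could guide the choice of the sub-window length, are left for future work.

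\appendix
\section{Appendix: Proofs of the Statistical Properties}
\label{app:proofs}

\subsection{Proof of the Ascent Property}

\begin{proof}[Proof of Theorem~\ref{thm:ascent}]
Write $\gamma_c$ and $\gamma_c^+$ for the rates at $\theta$ and $\theta^+$. For each error $i$, concavity of the logarithm gives
\[
\log\frac{\sum_{c\in\mathcal{C}_i}\gamma_c^+(t_i)}{\sum_{c\in\mathcal{C}_i}\gamma_c(t_i)}\ \ge\ \sum_{c:\,p_{ic}>0}p_{ic}\log\frac{\gamma_c^+(t_i)}{\gamma_c(t_i)} .
\]
Summing over $i$ yields $\ell_{CL}(\theta^+)-\ell_{CL}(\theta)\ge\Q(\theta^+\mid\theta)-\Q(\theta\mid\theta)\ge0$. So equal values of $\ell_{CL}$ force equal values of $\Q$.

Conversely, suppose the values of $\Q$ are equal. Form $\tilde\theta$ from $\theta$ and $\theta^+$ by taking geometric means of the $\mu$'s and $\alpha$'s and arithmetic means of the $\beta$'s. Its rates are $(\gamma_c\gamma_c^+)^{1/2}$, so
\[
\Q(\tilde\theta\mid\theta)=\Q(\theta^+\mid\theta)+\frac12\sum_c\int\big(\gamma_c^{1/2}-(\gamma_c^+)^{1/2}\big)^2dt .
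\]
Since $\theta^+$ is a maximizer, $\gamma_c^+=\gamma_c$ for every $c$. Hence the values of $\ell_{CL}$ are equal.
\end{proof}

\subsection{Proof of Statistical Consistency}
\label{app:consistency}

Let $|\cdot|$ be the Euclidean norm and $\|\varphi\|=\sup_{\theta\in\Theta}|\varphi(\theta)|$. Write $\lambda_m^a(\theta)$ and $\lambda_m^*$ for the intensities at time $0$. Let $V$ be uniform on $(0,1)$ and independent of the system.

\begin{lemma}
\label{lem:formula}
For $0<d<\infty$, we have $\E\|u_1\|<\infty$ and
\begin{equation}
\label{eq:formula}
g_d(\theta)=\E\sum_m\Big(\frac{\lambda_m^*}{\lambda_m^{Vd}(\theta)}-1\Big)\nabla\lambda_m^{Vd}(\theta).
\end{equation}
The right side, which also defines $g_\infty$, is jointly continuous in $(d,\theta)\in(0,\infty]\times\Theta$.
\end{lemma}

\begin{proof}
Let $2b>0$ be a lower bound for the decay rates in $\Theta$, and put
\[
Z_m=1+\sum_{l\prec m}\int_{s<0}e^{bs}N_l(ds).
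\]
Since $\Theta$ is compact and $re^{-br}\le1/b$, there is a constant $C\ge1$ such that, for all $a$ and all $\theta\in\Theta$,
\begin{equation}
\label{eq:bounds}
1/C\le\lambda_m^a(\theta)\le CZ_m,\qquad|\nabla\lambda_m^a(\theta)|\le CZ_m .
\end{equation}
We have $Z_m\in L^2$, by induction on the stage. In the first stage $Z_m=1$. If $Z_l\in L^2$, then $\int_0^1\lambda_l^*(t)\,dt\in L^2$ by stationarity. Hence $N_l[0,1)\in L^2$, as it is conditionally Poisson with that mean. The triangle inequality in $L^2$, applied to $Z_m\le1+\sum_{l\prec m}\sum_{j\ge0}e^{-bj}N_l[-j-1,-j)$, completes the induction.

Now differentiate \eqref{eq:block} and take expectations. The integrands for module $m$ depend only on the earlier stages, so conditioning on those stages replaces $N_m(dt)$ by $\lambda_m^*(t)\,dt$. Shifting time $t$ to $0$ then gives
\[
\E[u_1(\theta)]=\int_0^d\E\sum_m\Big(\frac{\lambda_m^*}{\lambda_m^t(\theta)}-1\Big)\nabla\lambda_m^t(\theta)\,dt,
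\]
which is \eqref{eq:formula}. The same computation with suprema over $\theta$ inside the integrals gives $\E\|u_1\|\le d\sum_m\E[C^3Z_m^2+CZ_m]<\infty$, and it justifies the interchanges.

Finally, let $(d_n,\theta_n)\to(d,\theta)$ in $(0,\infty]\times\Theta$. Almost surely no error occurs at time $-Vd$. The series defining $\lambda_m^{Vd_n}(\theta_n)$ and its gradient then converge term by term, and they are dominated by a constant multiple of the series $Z_m$. So the integrand in \eqref{eq:formula} converges almost surely. It is bounded by $\sum_m(C^3Z_m^2+CZ_m)$, and dominated convergence applies.
\end{proof}

\begin{lemma}
\label{lem:average}
For fixed $d$, $\E\|U_{K,d}/T-g_d\|\to0$ as $K\to\infty$.
\end{lemma}

\begin{proof}
For $j\in\mathbb{Z}$, let $\xi_j$ be the part of $(\Pi_m)_m$ over $[(j-1)d,jd)$, shifted to $[0,d)$. The $\xi_j$ are independent and identically distributed, and $u_k=u_1\circ\sigma^{k-1}$, where $\sigma$ is the shift of this sequence. Let $L$ be the space of measurable functions $X$ of the sequence, with values in $C(\Theta,\mathbb{R}^P)$ and with finite norm $\E\|X\|$. By Lemma~\ref{lem:formula}, $u_1\in L$. The seminorms
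\[
D_K(X)=\E\Big\|\frac1K\sum_{k=0}^{K-1}X\circ\sigma^k-\E X\Big\|
\]
satisfy $D_K(X)\le2\E\|X\|$. So $L_0=\{X:D_K(X)\to0\}$ is a closed subspace of $L$.

Let $X=\mathbf{1}_A\varphi$, where $\varphi$ is nonrandom and $A$ depends only on $\xi_{-r},\dots,\xi_r$. Shifts of $\mathbf{1}_A$ more than $2r$ apart are independent, so the average of $K$ consecutive shifts has variance at most $(4r+1)/K$. Hence $X\in L_0$. Such $X$ span a dense subspace of $L$: simple functions are dense because $C(\Theta,\mathbb{R}^P)$ is separable, and every event is approximated in measure by events depending on finitely many $\xi_j$. Therefore $L_0=L$, and $D_K(u_1/d)\to0$ is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Fix $\epsilon>0$. By (i) and continuity, $|g_d|$ is at least some $c>0$ on the compact set $\{\theta\in\Theta:|\theta-\theta_d|\ge\epsilon\}$. If $U_{K,d}$ has a zero in this set, then $\|U_{K,d}/T-g_d\|\ge c$. By Lemma~\ref{lem:average} and Markov's inequality, the probability of this tends to $0$.

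\medskip
(b) Since $\Theta$ is compact, it suffices to show that $\theta^*=\theta_0$ whenever $d_n\to\infty$ and $\theta_{d_n}\to\theta^*$. Two uses of the continuity in Lemma~\ref{lem:formula} give
\[
\lim_{d\to\infty}g_d(\theta^*)=g_\infty(\theta^*)=\lim_{n\to\infty}g_{d_n}(\theta_{d_n})=0 .
\]
By (iii$'$), $\theta^*=\theta_0$.

\medskip
(c) Put
\[
h_d(\theta)=\E\sum_m\big\{\lambda_m^*\log\lambda_m^{Vd}(\theta)-\lambda_m^{Vd}(\theta)\big\}.
\]
By \eqref{eq:bounds} and dominated convergence as in Lemma~\ref{lem:formula}, this is jointly continuous on $(0,\infty]\times\Theta$, and $\nabla h_d=g_d$ in the interior of $\Theta$. Let $\bar\theta_d$ maximize $h_d$ on $\Theta$. Any limit point $\theta^*$ of $\bar\theta_d$ as $d\to\infty$ satisfies $h_\infty(\theta^*)\ge h_\infty(\theta_0)$. The function $y\mapsto x\log y-y$ is maximal only at $y=x$. Hence, almost surely and for every $m$,
\[
0=\lambda_m^\infty(\theta^*)-\lambda_m^*=\delta+\sum_{l\prec m}\int_{s<0}\Delta_l(s)\,N_l(ds),
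\]
where $\delta$ and $\Delta_l(s)$ are the differences between the values of $\mu_m$ and of $\alpha_{ml}e^{\beta_{ml}s}$ at $\theta^*$ and at $\theta_0$. Given the stages before that of the modules $l$, the right side has variance $\sum_l\int_{s<0}\Delta_l(s)^2\lambda_l^*(s)\,ds$. So every $\Delta_l$ vanishes, and then $\delta=0$. At the interior point $\theta_0$ all $\alpha_{ml}$ are positive, so $\theta^*=\theta_0$.

Thus $\bar\theta_d\to\theta_0$. For large $d$ the maximizer $\bar\theta_d$ is interior, so it is a zero of $g_d$. By (i), it equals $\theta_d$.
\end{proof}

\section{Appendix: Additional Proofs for Section~\ref{sec:case}}
\label{app:additional}

\begin{proof}[Proof of Proposition~\ref{prop:unscaled}]
(1) By \eqref{eq:formula}, the $\mu_m$-coordinate of $\E[U_{K,d}(\theta)]$ is $K\int_0^dq(a)\,da$, where $q(a)=\E[\lambda_m^*/\lambda_m^a(\theta)]-1$. As $a\to\infty$, $q(a)\to q(\infty)$. Also $q(a)>q(\infty)$ for finite $a$, because $\alpha_{ml}>0$ and $N_l$ has points before $-a$. If $q(\infty)<0$, the integral tends to $-\infty$. Otherwise it is positive and increasing in $d$. In neither case does it tend to $0$. At $\theta_0$ we have $q(\infty)=0$, so in a system with EP, $g_d(\theta_0)\ne0$ for every finite $d$.

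(2) The induction in Lemma~\ref{lem:formula} works in every $L^p$ with $p<\infty$. For fixed $d$, the first two derivatives of \eqref{eq:block} are bounded by a polynomial in the number of errors. Hence (ii) always holds.

Take first two stages with one module each, with parameter $\eta=(\mu_1,\mu_2,\alpha_{21},\beta_{21})$ and true value $\eta_0=(1,1,1,1)$. The argument of Lemma~\ref{lem:formula}, now with third moments, shows that $\nabla^2h_d(\eta)$ is jointly continuous near $(\infty,\eta_0)$. At that point,
\[
v^\top\nabla^2h_\infty(\eta_0)\,v=-v_1^2-\E\Big[\frac1{\lambda_2^*}\Big(v_2+\int_{s<0}(v_3+v_4s)e^sN_1(ds)\Big)^2\Big].
\]
This is negative for $v\ne0$, since the Poisson integral has positive variance unless $v_3=v_4=0$. So there is a closed ball $B$ about $\eta_0$ on which $\nabla^2h_d$ is negative definite for all large $d$, and $g_d$ has at most one zero in $B$. The proof of Theorem~\ref{thm:main}(c), which uses (i) only in its last sentence, provides such a zero $\eta_d$ for all large $d$.

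Now add a third stage with one module and true parameters $(\mu_3,\alpha_{32},\beta_{32})=(1,0,1)$. Put
\[
\theta_0=(\eta_0,1,0,1),\qquad\Theta=\big(B\times\{(1,0,2)\}\big)\cup\{\theta_0\}.
\]
On $\Theta$ we have $\lambda_3^a=1=\lambda_3^*$, so the three new coordinates of \eqref{eq:formula} vanish. Every point of $\Theta$ has $\alpha_{21}>0$. By (1) and its proof, (iii) holds and $\theta_0$ is not a zero of $g_d$. For large $d$ the only zero is therefore $\theta_d=(\eta_d,1,0,2)$, which does not tend to $\theta_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:empty}]
(1) By induction on the stage, every point of $N_m^\circ$ is a point of $N_m$. Put $R_m=\E(N_m-N_m^\circ)[0,\infty)$. Integrating the difference of the two true intensities over $[0,\infty)$ gives, with the parameters of $\theta_0$,
\[
R_m=\sum_{l\prec m}\frac{\alpha_{ml}}{\beta_{ml}}\Big(R_l+\frac{\E\lambda_l^*}{\beta_{ml}}\Big).
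\]
This is finite by induction. So almost surely the two systems differ in only finitely many sub-windows, and the score $U_{K,d}^\circ$ of $N^\circ$ satisfies $\|U_{K,d}^\circ-U_{K,d}\|/T\to0$. By Lemma~\ref{lem:average}, $\|U_{K,d}^\circ/T-g_d\|\to0$ in probability. This is all that the proof of Theorem~\ref{thm:main}(a) needs.

(2) For $N^\circ$ the first sub-window discards no history, so $\E[U_{1,d}^\circ(\theta_0)]=0$ and $\theta_d=\theta_0$. The $\mu_m$-coordinate of $\E[U_{2,d}^\circ(\theta_0)]$ is then
\[
\int_d^{2d}\E\Big[\frac{\lambda_m^t(t;\theta_0)}{\lambda_m^{t-d}(t;\theta_0)}-1\Big]dt,
\]
with the intensities computed from $N^\circ$. It must vanish by (i), but it is positive if some true $\alpha_{ml}$ is positive. So all true EP strengths are zero, and $N^\circ=N$ on $[0,\infty)$.
\end{proof}

\end{document}
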